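\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{The Cost of Periodicity in Ergodic Stochastic Control\\ with Uniformly Lipschitz Closed-Loop Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study ergodic control of a non-degenerate, weakly dissipative diffusion in $\R^d$ with time-periodic coefficients, over feedbacks whose closed-loop coefficients share one Lipschitz constant. Ma and Zhao optimize over feedbacks that have the period of the coefficients. We show that periodic feedbacks of all periods can be suboptimal, and we determine how large their loss can be. Let $G_k$ be the least loss per cycle when the period is $k$ times that of the coefficients. For a positive nonincreasing function $\omega$, a system with $G_k\ge\omega(k)$ for all $k$ exists if and only if
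\[
\int_2^\infty\omega(T)(\log T)^{4/d-1}\,\frac{dT}{T}<\infty .
\]
The extremal systems are autonomous, with controlled diffusion and a Cantor control set. For $1$-Lipschitz feedbacks with values in a ball, the exponent $4/d$ remains optimal if the dimension of the ball is unrestricted. With smooth coefficients and a disc as control set, the loss per unit time can still be $k^{-1-o(1)}$.
\end{abstract}

\section{Introduction}
Consider the problem of maximizing
\begin{align}\label{payoff}
\rho^u=\limsup_{S\to\infty}\frac1S\,E\int_0^Sf(t,X_t,u(t,X_t))\,dt
\end{align}
over feedbacks $u$, where
\begin{align}\label{sde}
dX_t=b(t,X_t,u(t,X_t))\,dt+\sigma(t,X_t,u(t,X_t))\,dB_t,\qquad X_0=x\in\R^d,
\end{align}
and $b,\sigma,f$ have period $1$ in time. Ma-Zhao \cite{MZ} treat this problem for weakly dissipative drift and non-degenerate controlled diffusion. They require a common Lipschitz constant for all closed-loop coefficients, which makes the mixing rate uniform in the control. They also require the feedback to be $1$-periodic after an initial interval. They prove that the value is then independent of the initial condition.

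We ask what the second requirement costs in the presence of the first. Let $\rho_k$ be the value over $k$-periodic feedbacks, so that the value in \cite{MZ} is $\rho_1$. Let $\rho_\infty$ be the value when periodicity is dropped.

Periodic problems with unrestricted feedback have been studied by Sun-Yong \cite{SY}, Cohen-Fedyashov \cite{CF} and Lin-Lise-Touzi \cite{LLT}. When a periodic Hamilton-Jacobi-Bellman (HJB) equation can be solved and its pointwise maximizer is admissible, periodicity costs nothing. For autonomous diffusions, Pradhan-Y\"uksel \cite{PY} give conditions under which stationary Lipschitz feedbacks are nearly optimal, with no bound on their Lipschitz constants. Once such a bound is imposed, pointwise maximization is unavailable, and one is controlling the Fokker-Planck equation.

The closest results on the failure of periodicity concern other models. Periodic controls suffice for planar deterministic systems under the conditions of Artstein-Bright \cite{AB}, whereas Bousch-Mairesse \cite{BM} found matrix products whose optimal growth rate no periodic sequence attains. Chatterjee-Saona-Ziliotto \cite{CSZ} prove near optimality of finite-memory strategies in finite partially observed Markov decision processes. Masoero \cite{Ma} shows that stationary controls of a Fokker-Planck equation can be suboptimal for a cost that is nonlinear in the law. The nearest quantitative result is due to Bressaud-Quas \cite{BQ}. For a Lipschitz function on a full shift over a finite alphabet, orbits of period at most $k$ approach the optimal average faster than every power of $k$. We know of no earlier sharp rate for diffusions.

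Our contributions, all under Assumption \ref{A} below, are the following.

(1) The loss per cycle $G_k=k(\rho_\infty-\rho_k)$ is bounded, and $\omega(T)=\min_{k\le T}G_k$ satisfies
\begin{align}\label{test}
\int_2^\infty\omega(T)(\log T)^{4/d-1}\,\frac{dT}{T}<\infty
\end{align}
(Theorem \ref{upper}). In particular, along a sequence of periods,
\[
\rho_\infty-\rho_k=o\Big(\frac1{k(\log k)^{4/d}\log\log k}\Big).
\]

(2) This is the only restriction on monotone lower bounds. Every positive nonincreasing $\omega$ satisfying (\ref{test}) is a lower bound for $G$ in some autonomous system with a Cantor control set, even when all real periods are allowed (Theorem \ref{lower}). For instance, for each $\epsilon>0$ one can have
\[
\rho_\infty-\rho_k\ge\frac1{k(\log k)^{4/d}(\log\log k)^{1+\epsilon}}\qquad\text{for all }k\ge3 .
\]
An optimal control exists in these systems, and it is not periodic.

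(3) The loss persists for convex control sets. For $1$-Lipschitz feedbacks into a ball of dimension depending on $d$ and $\epsilon$, and Lipschitz coefficients, it can exceed $ck^{-1}(\log 2k)^{-4/d-\epsilon}$ for all $k$. For a disc and $C^\infty$ coefficients it can be $k^{-1-o(1)}$, already when $d=1$ (Theorem \ref{convex}).

The exponent has a simple origin. Closing a trajectory into a loop costs the product of two mismatches, one in the density and one in the relative payoff function. The density has one derivative and the relative payoff has three, so matching both down to scale $h$ leaves a cost $h^4$. Waiting for such a match takes time $\exp(Ch^{-d})$.

Closing nearly recurrent orbits is a standard device in ergodic optimization, see \cite{BQ}. Our examples rest on an $H^{-1}$ energy identity of the type underlying the duality estimate of Pierre-Schmitt \cite{PS}. We use it to turn a payoff that is linear in the law into an exact quadratic tracking error.

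Section \ref{s2} gives the setting and Section \ref{s3} the upper bound. Section \ref{s4} proves the tracking identity, and Sections \ref{s5} and \ref{s6} construct the examples. Section \ref{s7} discusses the HJB equation, including a correction to \cite{MZ}.

\section{Preliminaries}\label{s2}
Let $U$ be a nonempty compact subset of a Euclidean space, and fix a gain bound $\ell\in[0,\infty]$. Let $\mathcal V$ be the set of Lipschitz maps $\R^d\to U$ with Lipschitz constant at most $\ell$. A feedback $u$ is \emph{admissible} if $u(t,\cdot)\in\mathcal V$, its Lipschitz constants are bounded in $t$, and $t\mapsto u(t,\cdot)$ is c\`adl\`ag in the supremum norm. Periodic feedbacks are extended to all $t\in\R$.

\begin{assumption}\label{A}
There are constants $L,\lambda>0$ such that, for $l\in\{b,\sigma,f\}$:\\
1) $l$ is $1$-periodic in $t$, and continuous in $(t,u)$ uniformly in $x$;\\
2) $|l(t,x,v(x))-l(t,y,v(y))|\le L|x-y|$ for all $v\in\mathcal V$;\\
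3) $2x\cdot b(t,x,u)\le L-\lambda|x|^2$;\\
4) $\lambda I\le\sigma\sigma'(t,x,u)\le LI$.
\end{assumption}

\begin{remark}
The case $\ell=\infty$ is the hypothesis of \cite{MZ}. The period is taken to be minimal there. For an autonomous system this is arranged by adding $\sin2\pi t$ to $f$, which changes no long-run average.

When $\ell=\infty$, condition 2) forces the coefficients to be constant along Lipschitz paths in $U$, because a feedback can traverse such a path over an arbitrarily short distance in $x$. Feedbacks then act as deterministic open-loop controls. When $\ell<\infty$, condition 2) holds for all coefficients that are uniformly Lipschitz in $(x,u)$. We treat both cases.
\end{remark}

Let $\rho_\infty$ be the supremum of (\ref{payoff}) over admissible feedbacks, and $\rho_T$ the supremum over $T$-periodic ones. Put
\[
G_T=T(\rho_\infty-\rho_T).
\]
Here $T$ is a positive integer, or any real number $T\ge1$ if the system is autonomous. Positive constants $c,C$ may depend on the system, but never on the control or its period.

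Write $\jp x=(1+|x|^2)^{1/2}$ and $\|\nu\|_{(r)}=\int\jp x^r\,d|\nu|$. For a given control, let $P_{s,t}$ be the transition kernels and $f_t=f(t,\cdot,u(t,\cdot))$. It\^o's formula gives, for each $r\ge1$,
\begin{align}\label{lyap}
P_{s,t}\jp{\cdot}^r(x)\le e^{-c(t-s)}\jp x^r+C .
\end{align}
By \cite[Theorem 1.2(i)]{MPZ}, the kernel $P_{t,t+1}$ has a density satisfying
\begin{align}\label{gauss}
ce^{-C|y-\Theta_t(x)|^2}\le P_{t,t+1}(x,y)\le Ce^{-c|y-\Theta_t(x)|^2},\qquad|\Theta_t(x)|\le C\jp x,
\end{align}
where $\Theta_t$ is the time-one flow of the mollified drift. These kernels therefore satisfy the Lyapunov and local Doeblin conditions with common constants. By \cite[Theorem 1.3]{HM} they contract measures of total mass zero by a common factor, in a common norm equivalent to $\|\cdot\|_{(r)}$. Hence, as in \cite[Section 3]{MZ},
\begin{align}\label{mix}
\|\nu P_{s,t}\|_{(r)}\le Ce^{-c(t-s)}\|\nu\|_{(r)}\qquad\text{if }\nu(\R^d)=0 .
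\end{align}

A $T$-periodic control thus has a unique $T$-periodic family of laws $\mu_t$, with uniformly bounded moments of each order, and $T\rho^u=\int_0^T\mu_t(f_t)\,dt$. We also write $\mu_t$ for the Lebesgue density. By (\ref{gauss}),
\begin{align}\label{dens}
\mu_t(y)\le C_r\jp y^{-r}\ \text{ for all }r,\qquad\mu_t(y)\ge c_R\ \text{ for }|y|\le R .
\end{align}
The constants in (\ref{dens}) do not depend on $f$.

\begin{lemma}\label{bounded}
The value $\rho_\infty$ is independent of $x$, and $0\le G_k\le C$ for all integers $k\ge1$.
\end{lemma}
\begin{proof}
Let $V_k=\sup_u\int_0^kP_{0,t}f_t(0)\,dt$. Since $|f_t|\le C\jp x$, (\ref{mix}) shows that starting from $x$ instead of $0$ changes this integral by at most $C\jp x$. By the Markov property and (\ref{lyap}), every control earns at most $V_k+C$ on $[nk,(n+1)k]$ for all large $n$. Thus $k\rho_\infty\le V_k+C$. Repeating a near maximizer of $V_k$ periodically gives $k\rho_k\ge V_k-C$. So $0\le G_k\le C$, and $\rho_\infty=\lim_k\rho_k$ for every $x$.
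\end{proof}

We will use a discrete form of (\ref{test}). If $\omega\ge0$ is nonincreasing and $\kappa>0$, then
\begin{align}\label{cond}
(\ref{test})\text{ holds}\quad\Longleftrightarrow\quad\sum_j2^{4j}\omega\big(2^{\kappa2^{jd}}\big)<\infty .
\end{align}
Indeed, the integral of $(\log T)^{4/d-1}/T$ between the $j$th and $(j+1)$th of these points is a constant multiple of $2^{4j}$.

\section{Approximation by periodic controls}\label{s3}
Let $u$ be admissible with integer period $M$. Its relative payoff function is
\[
p_t=\int_t^\infty\big(P_{t,s}f_s-\mu_s(f_s)\big)\,ds .
\]
It is $M$-periodic, and $|p_t(x)|\le C\jp x$ by (\ref{mix}). We use the norms
\[
\|g\|_{n,r}^2=\sum_{|\alpha|\le n}\int\jp x^{2r}|D^\alpha g|^2\,dx .
\]

\begin{lemma}\label{reg}
There is $r_0\ge1$, independent of $u$ and $M$, such that for every $r$
\[
\frac1M\int_0^M\big(\|\mu_t\|_{1,r}^2+\|p_t\|_{3,-r_0}^2\big)\,dt\le C_r .
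\]
\end{lemma}
\begin{proof}
Mollify the closed-loop coefficients $A=\sigma\sigma'/2$, $b$ and $f$ in $(t,x)$. This preserves periodicity and, up to fixed factors, the constants in Assumption \ref{A}. By stability of SDEs with Lipschitz coefficients and by (\ref{mix}), the corresponding laws converge weakly to $\mu_t$ and the relative payoffs converge pointwise to $p_t$. By lower semicontinuity we may therefore assume that the coefficients are smooth. Then
\begin{align*}
\partial_t\mu&=\partial_i\big(A_{ij}\partial_j\mu+(\partial_jA_{ij}-b_i)\mu\big),\\
\partial_tp+A_{ij}\partial_{ij}p+b\cdot Dp&=\mu_t(f_t)-f_t .
\end{align*}

Take a parabolic cylinder of radius $\jp z^{-1}$ around $(t,z)$ and rescale it to unit size. The lower-order coefficients become uniformly bounded, and $A$ remains uniformly elliptic and Lipschitz in $x$. Caccioppoli's inequality bounds the $L^2$ norm of $D\mu$ on a smaller cylinder by that of $\mu$.

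For $p$ we use the interior $W^{1,2}_2$ estimate, which requires no regularity of $A$ in time \cite[Chapters 2 and 5]{Kr}. It bounds $Dp$ and $D^2p$ in $L^2$ by the $L^2$ norms of $p$ and the right-hand side. Apply it once more to $\partial_lp$, whose right-hand side is
\[
-\partial_lf_t-\partial_lA_{ij}\partial_{ij}p-\partial_lb\cdot Dp .
\]
This bounds $D^3p$, using only the Lipschitz constants of the coefficients.

Undoing the scaling costs a fixed power of $\jp z$. Sum over a cover of bounded overlap, using (\ref{dens}) and $|p_t|+|f_t|\le C\jp x$.
\end{proof}

The next lemma cuts one cycle into two. Put $r_1=r_0+4$.

\begin{lemma}\label{cut}
If $s\in\R$ and $t=s+k$ with an integer $1\le k<M$, then
\[
G_k+G_{M-k}\le M(\rho_\infty-\rho^u)+C\|p_t-p_s\|_{0,-r_1}\|\mu_t-\mu_s\|_{0,r_1+d}.
\]
\end{lemma}
\begin{proof}
Let $v$ and $v'$ be the periodic extensions of $u|_{[s,t)}$ and $u|_{[t,s+M)}$. Let $\nu,\nu'$ be the invariant laws of $P=P_{s,t}$ and $P'=P_{t,s+M}$, and put $g=p_t-p_s$. Integrating
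\[
p_s-Pp_t=\int_s^t\big(P_{s,t'}f_{t'}-\mu_{t'}(f_{t'})\big)\,dt'
\]
against $\nu$ gives $-\nu(g)=k\rho^v-\int_s^t\mu_{t'}(f_{t'})\,dt'$. Adding the corresponding identity for $v'$, we obtain
\[
k\rho^v+(M-k)\rho^{v'}=M\rho^u-(\nu-\nu')(g).
\]

It remains to bound the last term. Put $\eta=\mu_t-\mu_s$. Since $\mu_sP=\mu_t$ and $\mu_tP'=\mu_s$,
\[
\nu-\nu'=\eta+\sum_{n\ge1}\big(\eta P^n+\eta(P')^n\big).
\]
By (\ref{gauss}) and the Cauchy-Schwarz inequality, each time-one kernel maps $g$ to a function bounded by $C\jp x^{r_1}\|g\|_{0,-r_1}$. Use this on the last unit of time and (\ref{mix}) on the rest. The $n$th term then contributes at most $Ce^{-cn}\|\eta\|_{(r_1)}\|g\|_{0,-r_1}$. Finally, $\|\eta\|_{(r_1)}\le C\|\eta\|_{0,r_1+d}$ and $|\eta(g)|\le\|\eta\|_{0,r_1+d}\|g\|_{0,-r_1}$.
\end{proof}

To find a good place to cut, we use a covering estimate in the spirit of Carl's inequality \cite{Ca}.

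\begin{lemma}\label{cover}
Let $n\in\{1,3\}$, $r\in\R$, and $M^{-1}\int_0^M\|g_t\|_{n,r+4}^2\,dt\le1$. There are numbers $w_j\ge0$ with $\sum_jw_j^2\le C$ and the following property. For each $j\ge0$, outside a set of times of measure at most $M/4$, the functions $g_t$ lie in a union of at most $\exp(C2^{jd})$ closed balls of radius $C2^{-nj}w_j$ for the norm $\|\cdot\|_{0,r}$. Here $C$ depends only on $d$ and $r$.
\end{lemma}
\begin{proof}
Given $i\ge0$ and $z\in\Z^d$, put $h=2^{-i}\jp z^{4/n}$. If $h\le1$, divide $z+[0,1)^d$ into $\lceil1/h\rceil^d$ equal cubes, and project $g$ on each onto the polynomials of degree less than $n$. If $h>1$, approximate $g$ there by zero. By Poincar\'e's inequality the total error in $\|\cdot\|_{0,r}$ is at most $C2^{-ni}\|g\|_{n,r+4}$. The rank of this approximation is at most $C2^{id}\sum_z\jp z^{-4d/n}\le C2^{id}$.

Hence the $l$th singular value of the embedding between these two Hilbert spaces is $O(l^{-n/d})$. Group the singular basis into blocks $2^{id}\le l<2^{(i+1)d}$. This gives an orthogonal decomposition $g=\sum_ig^i$ with
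\[
\sum_i4^{ni}\|g^i\|_{0,r}^2\le C\|g\|_{n,r+4}^2 .
\]
Let $w_j^2$ be the time average of $\sum_i2^{-|i-j|}4^{ni}\|g_t^i\|_{0,r}^2$. Then $\sum_jw_j^2\le C$. By Markov's inequality, outside a set of measure at most $M/4$,
\[
\|g_t^i\|_{0,r}\le2w_j2^{|i-j|/2-ni}\qquad\text{for all }i .
\]
The blocks $i>j$ have total norm at most $C2^{-nj}w_j$. In a block $i\le j$, take a net of mesh $2^{i-j}2^{-nj}w_j$ in the indicated ball. The logarithm of its cardinality can be taken at most $C2^{id}(1+j-i)$, and these numbers sum to at most $C2^{jd}$.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption \ref{A}, with any $\ell\in[0,\infty]$, the sequence $G_k$ is bounded and $\omega(T)=\min_{1\le k\le T}G_k$, the minimum being over integers, satisfies (\ref{test}). In particular,
\[
\liminf_{k\to\infty}\,(\rho_\infty-\rho_k)\,k(\log k)^{4/d}\log\log k=0 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{reg}, Lemma \ref{cover} applies, after division by a fixed constant, to $p$ with $(n,r)=(3,-r_1)$ and to $\mu$ with $(n,r)=(1,r_1+d)$. Choose an integer $\kappa$, independent of the control, so that $T_j=2^{\kappa2^{jd}}$ is at least twice the number of pairs of balls at level $j$.

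Let $G_*=\liminf_kG_k$, which is finite by Lemma \ref{bounded}. Fix $J$ and $\epsilon>0$. Choose $M>T_J$ with $G_M\le G_*+\epsilon$ and with $G_k\ge G_*-\epsilon$ for all $k\ge M-T_J$. Choose an $M$-periodic $u$ with $M(\rho_\infty-\rho^u)\le G_*+2\epsilon$. Let $w_j,w_j'$ be the two sequences that Lemma \ref{cover} gives for this control.

Let $j\le J$. At least half of all times in a period are exceptional for neither $p$ nor $\mu$. By averaging, there is $t$ such that more than $T_j/2$ of the times $t,t+1,\dots,t+T_j$ are of this kind. Two of them correspond to the same pair of balls, so Lemma \ref{cut} gives
\[
\omega(T_j)\le3\epsilon+C2^{-4j}w_jw_j' .
\]
Multiply by $2^{4j}$, sum over $j\le J$, and use $\sum_jw_jw_j'\le C$. Letting $\epsilon\to0$ and then $J\to\infty$ proves (\ref{test}), by (\ref{cond}).

Suppose that the last assertion fails. Then all $G_k$ are positive, since $G_k=0$ implies $G_{nk}=0$ for all $n$. Hence $\omega(T)\ge c(\log T)^{-4/d}/\log\log T$ for large $T$, which contradicts (\ref{test}).
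\end{proof}

\section{A tracking identity}\label{s4}
Let $\gamma$ be the standard Gaussian measure, $\|\cdot\|$ the norm of $L^2(\gamma)$, and $\cL=\Delta-x\cdot D$. The examples in Sections \ref{s5} and \ref{s6} have the form
\begin{align}\label{form}
b=-ax,\qquad\sigma=\sqrt{2a}\,I,\qquad f=a(2q-1)-1-\Lambda .
\end{align}
Here $a,q,\Lambda$ are bounded scalar functions of $(t,x,u)$. The functions $a,q$ take values in $[1/2,2]$ and equal $1$ for $x$ outside a fixed ball. The generator is $a\cL$, and conditions 3) and 4) of Assumption \ref{A} hold. In this section we suppose that 1) and 2) hold too, and we evaluate $a,q,\Lambda$ along the control under discussion.

One may think of $q$ as a density announced by the controller. The next lemma shows that a wrong announcement is penalized quadratically.

\begin{lemma}\label{track}
Let $u$ be $T$-periodic and $m_t=d\mu_t/d\gamma$. Then $\int_0^T\|m_t\|^2dt<\infty$, and
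\begin{align}\label{id}
-T\rho^u=\int_0^T\Big[\int a(m-q)^2\,d\gamma+\int\Lambda\,d\mu_t-\int(aq^2-1)\,d\gamma\Big]dt .
\end{align}
Moreover, there is a $T$-periodic absolutely continuous curve $\psi_t$ in $L^2(\gamma)$ such that, for a.e.\ $t$, $\psi_t$ lies in the domain of $\cL$ and
\begin{align}\label{psi}
\cL\psi=m-1,\qquad\partial_t\psi=am-\int am\,d\gamma .
\end{align}
\end{lemma}
\begin{proof}
Let $H_\alpha$ be the orthonormal Hermite polynomials, so that $\cL H_\alpha=-|\alpha|H_\alpha$. The function $F=(a-1)m$ is bounded by (\ref{dens}). Put $m_\alpha=\mu_t(H_\alpha)$ and $F_\alpha=\int FH_\alpha\,d\gamma$. It\^o's formula gives $\dot m_\alpha=-|\alpha|(m_\alpha+F_\alpha)$. Multiplying by $m_\alpha$ and integrating over a period, we find
\begin{align}\label{herm}
\int_0^Tm_\alpha(m_\alpha+F_\alpha)\,dt=0\qquad(\alpha\ne0).
\end{align}
Thus $\int_0^Tm_\alpha^2\,dt\le\int_0^TF_\alpha^2\,dt$ for $\alpha\neq0$, and $\tilde m=\sum_\alpha m_\alpha H_\alpha$ converges in $L^2(dt\otimes\gamma)$. For a.e.\ $t$, the measures $\tilde m_t\gamma$ and $\mu_t$ have the same moments. Both integrate $e^{|x|}$; for $\mu_t$ this follows from the Lyapunov function $e^{\jp x}$. Their Fourier transforms are analytic in a strip and therefore coincide, so $\tilde m=m$.

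Summing (\ref{herm}) now gives
\[
\int_0^T\!\!\int am^2\,d\gamma\,dt=\int_0^T\!\!\int am\,d\gamma\,dt .
\]
In the payoff we may thus replace $a(2q-1)m$ by $2aqm-am^2=aq^2-a(m-q)^2$. This proves (\ref{id}). Finally, $\psi=-\sum_{\alpha\ne0}m_\alpha H_\alpha/|\alpha|$ satisfies (\ref{psi}).
\end{proof}

\begin{lemma}\label{exact}
Let $t\mapsto\Phi(t,\cdot)$ be a bounded $C^1$ curve in the space of $C^2$ functions supported in a fixed ball. Suppose that along an admissible control $u^*$,
\[
q=1+\cL\Phi,\qquad aq=1+\partial_t\Phi,\qquad\int\Lambda q\,d\gamma=\int(aq^2-1)\,d\gamma .
\]
Then $\rho^{u^*}=0$.
\end{lemma}
\begin{proof}
The probability measures $q_t\gamma$ solve the Fokker-Planck equation, since $\partial_tq=\cL(aq)$. By the superposition principle \cite[Theorem 2.5]{Tr} and uniqueness for (\ref{sde}), they are the laws of the process started from $q_0\gamma$. Its payoff rate is
\[
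\int aq(q-1)\,d\gamma=\int(1+\partial_t\Phi)\cL\Phi\,d\gamma=-\frac12\frac d{dt}\|D\Phi\|^2,
\]
which has average zero. By (\ref{mix}) the average is the same from every initial point.
\end{proof}

We also need to bound from below the cost of passing from one prescribed trajectory to another.

\begin{lemma}\label{slip}
Let $T\ge1$, $0<h\le1$ and $\delta>0$. Let $y$ and $z_i$, $i\in\Z/N\Z$, be locally absolutely continuous curves in a Euclidean space. Let $y$ and a measurable function $\eta\ge0$ be $T$-periodic. Suppose that $|z_i(t)-z_{i'}(t)|\ge\delta$ for $i\ne i'$, and that $z_i(t+T)=z_{i+k}(t)$ for an integer $k$ not divisible by $N$. If, almost everywhere,
\[
\min_i|y-z_i|\le C_0h^2\eta,\qquad\max_i|\dot y-\dot z_i|\le C_0(\eta+\delta h^{-2}),
\]
then $\int_0^T\eta^2\,dt\ge c\,\delta^2h^{-2}$, where $c>0$ depends only on $C_0$.
\end{lemma}
\begin{proof}
The claim is immediate if $C_0h^2\eta>\delta/4$ almost everywhere. Otherwise there are $t_0$ and $i$ with $|y-z_i|(t_0)\le\delta/4$. Then
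\[
|y-z_i|(t_0+T)=|y-z_{i+k}|(t_0)\ge3\delta/4 .
\]
So on some interval $I\subset[t_0,t_0+T]$, the function $|y-z_i|$ passes from $\delta/4$ to $\delta/2$ and stays between these values. On $I$ the curve $y$ is at distance at least $\delta/4$ from every $z_{i'}$. Hence $\eta\ge\delta/(4C_0h^2)$ and $|\dot y-\dot z_i|\le C_0(1+4C_0)\eta$ a.e.\ on $I$. The second inequality gives $\int_I\eta\,dt\ge c\delta$, and the first completes the proof.
\end{proof}

\section{Sharpness of the integral test}\label{s5}
\begin{theorem}\label{lower}
Let $d\ge1$, and let $\omega:[1,\infty)\to(0,\infty)$ be nonincreasing and satisfy (\ref{test}). There is an autonomous system on $\R^d$, with $U\subset\R$ a Cantor set, that satisfies Assumption \ref{A} for every $\ell\in[0,\infty]$, has an admissible optimal control, and obeys
\[
\rho_\infty-\rho_T\ge\frac{\omega(T)}T\qquad\text{for every real }T\ge1 .
\]
In particular, no stationary or periodic admissible control is optimal.
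\end{theorem}
\begin{proof}
It suffices to obtain $G_T\ge c\,\omega(T)$, since $f$ can be multiplied by a constant. The optimal law will count the elapsed time, storing its residue modulo $2^{2^{jd}/8}$ at spatial scale $2^{-j}$. There are four steps.

\emph{Step 1. Storing a $2$-adic integer in a function.}
Take a tensor product $\chi\in C_c^4(\R^d)$ of Daubechies wavelets of sufficiently high order \cite{Me}. The functions $\chi_{j,z}=2^{jd/2}\chi(2^j\cdot-z)$, $j\ge0$, $z\in\Z^d$, are orthonormal in $L^2(dx)$ and orthogonal to affine functions. They satisfy
\begin{align}\label{wave}
\Big\|\sum c_{j,z}\chi_{j,z}\Big\|_{H^3}^2\le C\sum2^{6j}c_{j,z}^2 .
\end{align}
Put $Z_j=\{0,\dots,2^j-1\}^d$, $n_j=2^{jd}$, and $N_j=2^{n_j/8}$ for $j\ge3$. By the Varshamov-Gilbert bound \cite[Lemma 2.9]{Ts}, there are words $c^j(i)\in\{-1,1\}^{Z_j}$, $i\in\Z/N_j\Z$, any two of which differ in at least $n_j/8$ places. For $j\ge4$ let
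\[
w_j=\varepsilon\,4^j\omega(N_{j-1}/2)^{1/2}.
\]
By (\ref{cond}), $\sum_jw_j^2\le C\varepsilon^2$. We fix $\varepsilon>0$ small enough for Steps 1 and 2.

For $\theta$ in the group $\Z_2$ of $2$-adic integers, define recursively
\[
\Psi^j_\theta(x)=w_j2^{-3j}\sum_{z\in Z_j\text{ good}}c^j_z(\theta\bmod N_j)\,\chi(2^jx-z),\qquad j\ge4 .
\]
Here $z$ is \emph{good} if $\Psi_\theta^{<j}=\sum_{4\le i<j}\Psi_\theta^i$ satisfies $|D^3\Psi_\theta^{<j}|\le1$ on the support of $\chi_{j,z}$. Since $N_i$ divides $N_j$ for $i\le j$, the function $\Psi^j_\theta$ depends only on $\theta\bmod N_j$.

We have $|D^l\Psi^j_\theta|\le Cw_j2^{(l-3)j}$ for $l\le4$. By induction $|D^3\Psi_\theta^{<j}|\le2$, because a new level is added only where this quantity is at most $1$. Thus $\Psi_\theta=\sum_j\Psi_\theta^j$ has uniformly Lipschitz second derivatives. It is supported in a fixed ball, has $C^2$ norm $O(\varepsilon)$, and depends continuously on $\theta$ in that norm.

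Most indices are good. Indeed $|D^4\Psi_\theta^{<j}|\le C\varepsilon2^j$. So if $z$ is not good, then $|D^3\Psi_\theta^{<j}|\ge1/2$ on the cube $2^{-j}(z+[0,1]^d)$. By (\ref{wave}), the number of such $z$ is at most $Cn_j\sum_iw_i^2\le n_j/32$.

If $\theta\not\equiv\theta'\pmod{N_j}$, at least $n_j/16$ indices are therefore good for both and carry opposite signs. The level-$j$ coefficient vectors of $\Psi_\theta$ and $\Psi_{\theta'}$ are then at distance at least
\[
\delta_j=\tfrac12w_j2^{-3j}.
\]
Each of these vectors has norm at most $2\delta_j$.

\emph{Step 2. The system.}
Take $\beta\in C_c^\infty(0,1)$ with $0\le\beta\le1$ and $\beta=1$ on $[1/4,3/4]$. Let $x_*=(1,0,\dots,0)$, and set
\begin{align*}
\Phi(s,\theta)={}&\varepsilon\big(\chi_{0,0}\cos2\pi s+\chi_{0,x_*}\sin2\pi s\big)\\
&+\sum_{n\in\Z}\big[\beta(s-n)\Psi_{\theta+n}+\beta(s-n-\tfrac12)\Psi_{\theta+n}(\cdot-x_*)\big].
\end{align*}
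Then $\Phi(s+1,\theta)=\Phi(s,\theta+1)$. Let $\Pi_jg$ be the vector of coefficients $\int g\chi_{j,z}\,dx$ with $z\in Z_j\cup(Z_j+2^jx_*)$. For $j\ge4$, $\Pi_j\Phi(s,\theta)$ depends on $\theta$ only modulo $N_j$. At every $s$ one of the two copies of $\Psi$ has weight $1$. Hence, for $j\geq 4$,
\begin{align}\label{sep}
|\Pi_j\Phi(s,\theta)-\Pi_j\Phi(s,\theta')|\ge\delta_j\ \text{ if }\theta\not\equiv\theta'\ (\mathrm{mod}\ N_j),\qquad|\partial_s\Pi_j\Phi|\le C\delta_j .
\end{align}

Let $\mathcal C$ be the middle-thirds Cantor set and $S:\mathcal C\to[0,1]$ the Cantor function. Take $U=\mathcal C\times\Z_2$, identified homeomorphically with a Cantor subset of $\R$. For $u=(\xi,\theta)$, define the system (\ref{form}) by
\[
q=1+\cL\Phi(S(\xi),\theta),\qquad aq=1+\partial_s\Phi(S(\xi),\theta),\qquad\Lambda=\int(aq^2-1)\,d\gamma .
\]
For small $\varepsilon$ we have $a,q\in[1/2,2]$. The coefficients are uniformly Lipschitz in $x$, and continuous in $u$ uniformly in $x$. Every continuous map $\R^d\to U$ is constant, so Assumption \ref{A} holds for every $\ell$.

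Let $S^{-1}(s)=\max\{\xi:S(\xi)=s\}$, which is increasing and right-continuous. The control
\[
u^*(t)=\big(S^{-1}(t-\lfloor t\rfloor),\lfloor t\rfloor\big)
\]
is admissible, and Lemma \ref{exact} with $\Phi(t,0)$ gives $\rho^{u^*}=0$. By (\ref{id}) all $\rho_T$ are nonpositive. Lemma \ref{bounded} now shows that $\rho_\infty=0$ and that $u^*$ is optimal.

\emph{Step 3. Recovering the time from the law.}
Let $u=(\xi_t,\theta_t)$ be $T$-periodic. Put $s_t=S(\xi_t)$, $\eta(t)=\|m_t-q_t\|$ and $\mathcal E=\int_0^T\eta^2dt$. By (\ref{id}),
\[
T(\rho_\infty-\rho^u)\ge\mathcal E/2 .
\]
We must prove $\mathcal E\ge c\,\omega(T)$. Since $\omega$ is bounded, we may assume that $\mathcal E$ is below a small fixed constant.

By (\ref{psi}), $g=\psi_t-\Phi(s_t,\theta_t)$ satisfies $\cL g=m-q$. The Gaussian Bochner identity $\|\cL g\|^2=\|D^2g\|^2+\|Dg\|^2$ gives $\|D^2g\|\le\eta$. Also, $\partial_t\psi-\partial_s\Phi(s_t,\theta_t)$ differs from $a(m-q)$ by a function of $t$ alone. All wavelets in use are supported in a fixed ball, where $\gamma$ is comparable to Lebesgue measure. Their vanishing moments, together with the Poincar\'e and Bessel inequalities, give for all $j\ge0$ and a.e.\ $t$
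\begin{align}\label{close}
|\Pi_j\psi_t-\Pi_j\Phi(s_t,\theta_t)|\le C4^{-j}\eta,\qquad|\partial_t\Pi_j\psi_t-\partial_s\Pi_j\Phi(s_t,\theta_t)|\le C\eta .
\end{align}

Regard $\zeta=\varepsilon^{-1}\Pi_0\psi$ as a complex number. By (\ref{close}),
\[
|\zeta-e^{2\pi\ii s_t}|\le C\eta,\qquad|\dot\zeta-2\pi\ii\zeta|\le C\eta .
\]
So $R=|\zeta|-1$ satisfies $|R|+|\dot R|\le C\eta$. Since $T\ge1$, it follows that $\sup R^2\le C\mathcal E\le1/4$. We can thus write $\zeta=|\zeta|e^{2\pi\ii\vartheta}$ with $\vartheta$ locally absolutely continuous, and
\begin{align}\label{clock}
|\dot\vartheta-1|\le C\eta,\qquad\operatorname{dist}(\vartheta(t)-s_t,\Z)\le C\eta .
\end{align}
The difference $k=\vartheta(t+T)-\vartheta(t)$ is a fixed integer. It satisfies $|k-T|\le C\sqrt{T\mathcal E}\le T/2$, so $0<k<2T$.

\emph{Step 4. The loss.}
Let $j\ge4$ be minimal with $N_j>2T$. Then $N_j$ does not divide $k$. Put
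\[
y(t)=\Pi_j\psi_t,\qquad z_i(t)=\Pi_j\Phi(\vartheta(t),i),\quad i\in\Z/N_j\Z .
\]
The curves $z_i$ are $\delta_j$-separated, and $z_i(t+T)=z_{i+k}(t)$. For a.e.\ $t$ there is an integer $n$ with $|s_t-n-\vartheta(t)|\le C\eta$, and $\Phi(s_t,\theta_t)=\Phi(s_t-n,\theta_t+n)$. Since $\delta_j\le C4^{-j}$, the estimates (\ref{sep})--(\ref{clock}) give
\[
\min_i|y-z_i|\le C4^{-j}\eta,\qquad\max_i|\dot y-\dot z_i|\le C(\eta+\delta_j).
\]
Lemma \ref{slip} with $h=2^{-j}$ yields
\[
\mathcal E\ge c\,4^j\delta_j^2\ge c\,\omega(N_{j-1}/2).
\]
If $j>4$, then $N_{j-1}/2\le T$. If $j=4$, the right-hand side is a positive constant. In both cases $\mathcal E\ge c\,\omega(T)$.
\end{proof}

\section{Convex control sets}\label{s6}
In Theorem \ref{lower} a feedback cannot react to the state. We now give examples in which it can.

\begin{theorem}\label{convex}
Let $d\ge1$ and $\ell=1$. In each of the following cases there is a system on $\R^d$ that satisfies Assumption \ref{A}, has an optimal feedback that is Lipschitz in $(t,x)$, and obeys the stated bound for all integers $k\ge1$.

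1) Given $\epsilon>0$, the set $U$ is a closed ball of dimension depending on $d$ and $\epsilon$, the coefficients are Lipschitz in $(t,x,u)$, and
\[
\rho_\infty-\rho_k\ge c\,k^{-1}(\log2k)^{-4/d-\epsilon}.
\]

2) The set $U$ is a closed disc, the coefficients are $C^\infty$ with bounded derivatives of all positive orders, and
\[
\rho_\infty-\rho_k\ge c\,k^{-1}\exp\big(-3(\log\log(k+2))^2\big).
\]
In both cases $\rho_\infty-\rho_k\ge c/k$ for all odd $k$.
\end{theorem}
\begin{proof}
We place cycles of distinct prime lengths in disjoint balls. A feedback of period $k$ can follow at most $\log_2k$ of them.

\emph{Step 1. The cycles.}
Fix $\alpha>1/d$ and an integer $K\ge1/\alpha$. Let $U$ be the unit ball of $\mathbb C^K=\R^{2K}$, and put $h_n=n^{-\alpha}$. Choose disjoint balls $B(x_n,3h_n)$ in a bounded set. This is possible because those with $2^i\le n<2^{i+1}$ fit in a cube of side $C2^{i(1/d-\alpha)}$. Put $B_n=B(x_n,h_n)$.

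Let $N_n\le Cn^2$ now denote the $n$th prime. Let $g_n=\lceil N_n^{1/K}\rceil$ and
\[
Y_n(t)=K^{-1/2}\big(\exp(2\pi\ii g_n^lt/N_n)\big)_{0\le l<K}.
\]
This curve has period $N_n$ and lies on the unit sphere. Each of its derivatives is bounded uniformly in $n$.

If $N_n$ does not divide the integer $i$, then some $ig_n^l/N_n$ with $l<K$ is at distance at least $1/(2g_n)$ from $\Z$. Otherwise each multiplication by $g_n$ would multiply this distance by $g_n$, and the last distance would be at least $g_n^{K-1}/N_n\ge1/g_n$, a contradiction. Hence the points $Y_n(t+i)$, $i\in\Z/N_n\Z$, are $8\lambda_n$-separated, where $\lambda_n=c\,n^{-2/K}\le1$. Note that $\lambda_n\ge ch_n^2$. Put $r_n=h_n\lambda_n$.

Choose $\chi_{n,1},\dots,\chi_{n,2K}\in C_c^\infty(B_n)$ with disjoint supports and
\[
\int\chi_{n,l}\,d\gamma=0,\qquad\|D\chi_{n,l}\|^2=h_n^{d-2},\qquad|D^j\chi_{n,l}|\le C_jh_n^{-j}.
\]
To obtain them, rescale fixed bumps of Lebesgue mean zero, divide by the Gaussian density and normalize. With $Y_{n,l}$ the real coordinates of $Y_n$, set
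\[
\Phi_n(t,x)=\varepsilon_nh_n^3\sum_{l=1}^{2K}Y_{n,l}(t)\chi_{n,l}(x).
\]
Here $\varepsilon_n=\varepsilon\lambda_n^{d+1}$ in case 1), and $\varepsilon_n=\varepsilon\lambda_n^{d+1}e^{-(\log n)^2}$ in case 2). Then $|\cL\Phi_n|+|\partial_t\Phi_n|\le C\varepsilon_nh_n$. Since $\int\Phi_n\,d\gamma=0$ and $\|D\Phi_n\|$ is constant in time,
\begin{align}\label{neutral}
\int\big[(1+\partial_t\Phi_n)(1+\cL\Phi_n)-1\big]\,d\gamma=0 .
\end{align}

\emph{Step 2. The system.}
Let $\beta:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $R_{n,i}(t,u)=|u-h_nY_n(t+i)|/r_n$ for $i\in\Z/N_n\Z$. Define (\ref{form}) by
\begin{align*}
q&=1+\sum_{n,i}\beta(R_{n,i}/2)\,\cL\Phi_n(t+i,x),\\
aq&=1+\sum_{n,i}\beta(R_{n,i}/2)\,\partial_t\Phi_n(t+i,x),\\
\Lambda&=\sum_n\Lambda_n,\qquad\Lambda_n=M\varepsilon_nh_n\lambda_n^{-d}\,\beta\Big(\frac{|x-x_n|}{h_n}\Big)\Big(1-\sum_i\beta(2R_{n,i})\Big),
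\end{align*}
where $M$ will be chosen below. For each $n$ at most one $R_{n,i}$ is less than $4$, so $\Lambda_n\ge0$. Replacing $t$ by $t+1$ permutes the indices $i$, so the coefficients are $1$-periodic.

The terms with different $n$ have disjoint supports in $x$. The $n$th terms are $O(\varepsilon_nh_n\lambda_n^{-d})$, and each derivative in $(t,x,u)$ costs at most a factor of order $1/r_n$. The coefficients are therefore Lipschitz in case 1). In case 2) the series converge uniformly with all derivatives. For small $\varepsilon$ we have $a,q\in[1/2,2]$, and Assumption \ref{A} holds with $\ell=1$.

The feedback
\[
u^*(t,x)=\sum_n\min\{h_n,(3h_n-|x-x_n|)_+\}\,Y_n(t)
\]
is $1$-Lipschitz in $x$ and Lipschitz in $t$. Along it $\Lambda=0$. By (\ref{neutral}), Lemma \ref{exact} applies with $\Phi=\sum_n\Phi_n$ and gives $\rho^{u^*}=0$.

\emph{Step 3. Using the gain bound.}
Let $u$ be admissible and $k$-periodic. Call $n$ \emph{locked} at time $t$ if, for some $i$, we have $R_{n,i}(t,u(t,x))\le2$ for all $x\in B_n$. In that case $q=1+\cL\Phi_n(t+i)$ and $aq=1+\partial_t\Phi_n(t+i)$ on $B_n$. So $\int_{B_n}(aq^2-1)\,d\gamma=0$ by (\ref{neutral}).

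Suppose that $n$ is not locked. The set $u(t,B_n)$ is connected and the closed balls $\{R_{n,i}\le2\}$ are disjoint. Hence at some $x\in B_n$ all the $R_{n,i}$ exceed $2$. Since $u(t,\cdot)$ is $1$-Lipschitz, they all exceed $1$ on $B(x,r_n)\cap B_n$, a set of volume at least $cr_n^d$. By (\ref{dens}),
\[
\int\Lambda_n\,d\mu_t\ge cM\varepsilon_nh_n^{d+1},\qquad\text{while}\qquad\Big|\int_{B_n}(aq^2-1)\,d\gamma\Big|\le C\varepsilon_nh_n^{d+1}.
\]
These constants do not depend on $M$, which enters only $f$. Fix $M$ with $cM\ge C+1$. Then (\ref{id}) gives
\begin{align}\label{sum}
-k\rho^u\ge\frac12\sum_n\int_0^k\eta_n^2\,dt,\qquad\eta_n^2=\int_{B_n}(m-q)^2\,d\gamma+\varepsilon_nh_n^{d+1}\mathbf 1_{\{n\text{ not locked}\}}.
\end{align}
As before, it follows that $\rho_\infty=0$ and that $u^*$ is optimal.

\emph{Step 4. The loss.}
For each $t$ and $n$ there is $i$ such that both
\[
m-1-\cL\Phi_n(t+i)\qquad\text{and}\qquad am-1-\partial_t\Phi_n(t+i)
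\]
have norm at most $C\eta_n$ in $L^2(B_n,\gamma)$. This is clear when $n$ is locked. Otherwise any $i$ will do, because $q-1$, $aq-1$, $\cL\Phi_n$ and $\partial_t\Phi_n$ have squared norms $O(\varepsilon_n^2h_n^{d+2})$ there. Define
\[
y(t)=-h_n^{2-d/2}\big(\mu_t(\chi_{n,l})\big)_{l\le2K},\qquad z_i(t)=\varepsilon_nh_n^{3+d/2}Y_n(t+i).
\]
Replacing $m$ by $1+\cL\Phi_n(t+i)$ in the definition of $y$ gives exactly $z_i$. Moreover,
\[
\frac d{dt}\mu_t(\chi_{n,l})=\int(am-1)\cL\chi_{n,l}\,d\gamma,\qquad\|\chi_{n,l}\|+h_n^2\|\cL\chi_{n,l}\|\le Ch_n^{d/2}.
\]
For the index $i$ just chosen, we obtain $|y-z_i|\le Ch_n^2\eta_n$ and $|\dot y-\dot z_i|\le C\eta_n$.

The curves $z_i$ are separated by $\delta=\varepsilon_nh_n^{3+d/2}\lambda_n$, and their speeds are at most $C\delta/\lambda_n\le C\delta h_n^{-2}$. If $N_n$ does not divide $k$, Lemma \ref{slip} therefore gives
\[
\int_0^k\eta_n^2\,dt\ge c\,\varepsilon_n^2\lambda_n^2h_n^{d+4}.
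\]

For odd $k$, the term $n=1$ in (\ref{sum}) shows that $G_k\ge c$. In general put $J=\lceil\log_22k\rceil$. At least $J$ of the first $2J$ primes do not divide $k$, so
\[
G_k\ge cJ\varepsilon_{2J}^2\lambda_{2J}^2h_{2J}^{d+4}.
\]
In case 1) the right-hand side is a constant times $J^{1-\alpha(d+4)-4(d+2)/K}$. The exponent tends to $-4/d$ as $\alpha\downarrow1/d$ and $K\to\infty$. In case 2) take $\alpha=2$ and $K=1$. The right-hand side is then at least $cJ^{-C}e^{-2(\log2J)^2}$, which gives the stated bound.
\end{proof}

\section{Connection with the HJB equation}\label{s7}
The equation associated with the problem in \cite{MZ} is
\begin{align}\label{hjb}
\partial_tw+\sup_{u\in U}\Big\{f+b\cdot Dw+\frac12\operatorname{tr}(\sigma\sigma'D^2w)\Big\}=\rho ,
\end{align}
with $\rho=\rho_1$. The function $w$ constructed there is allowed to jump at integer times. Our examples show that a continuous solution cannot be expected with this constant, or with the value over any longer period.

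\begin{corollary}
Consider a system constructed in Theorem \ref{lower} or \ref{convex}. If (\ref{hjb}) has a continuous viscosity supersolution on $[0,\infty)\times\R^d$ with $|w|\le C\jp x$, then $\rho\ge\rho_\infty>\rho_k$ for every $k$.
\end{corollary}
\begin{proof}
The closed-loop coefficients of $u^*$ are Lipschitz in $(t,x)$, and $w$ is a supersolution of the corresponding linear equation. The comparison principle for viscosity solutions of polynomial growth \cite[Section 4.4]{Ph} gives, along $u^*$,
\[
w(0,x)\ge E\Big[\int_0^n(f_t(X_t)-\rho)\,dt+w(n,X_n)\Big].
\]
Divide by $n$ and use (\ref{lyap}).
\end{proof}

\begin{remark}
Even between integer times, Theorems 4 and 5 of \cite{MZ}, on dynamic programming and the viscosity property, need further hypotheses. Take $d=1$, $U=\{-1,1\}$, $b=-x$, $\sigma=\sqrt2$ and $f=ux+\sin2\pi t$. Admissible feedbacks do not depend on $x$, and all have average payoff zero. The auxiliary function of \cite{MZ} is then
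\[
w(t,x)=|x|+\frac{\cos2\pi t-1}{2\pi}.
\]
At $x=0$ the dynamic programming equation between times $t<s<1$ would read $0=E|X_s|$, which is false. The convex corner at $x=0$ also violates the supersolution inequality. Our proofs do not use those two theorems.
\end{remark}

\section*{Conclusions}
Under Assumption \ref{A}, restricting the feedback to period $k$ costs $O(1/k)$ per unit time, and this order is attained along the odd integers in a smooth example. The nonincreasing functions that can bound the loss per cycle from below for all periods are exactly those satisfying (\ref{test}). For convex control sets we have matched the exponent $4/d$, but not the full integral test. All our lower bounds use control in the diffusion coefficient, and the sharp rate when only the drift is controlled remains open.

\end{document}
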